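# Multicast With Adaptive Updating: How Much Freshness Can Priority Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts status updates, one at a time and without coding across updates, to $k$ priority nodes and $m$ non-priority nodes. Link delays are i.i.d., with a locally bounded hazard rate and finite variance. Using acknowledgments from all nodes, the source chooses when to terminate each update and how long to idle afterwards. We study the supremum, over all such policies, of the ratio of non-priority age to priority age. When every update must reach the priority group, we find this supremum exactly for all $k$ and $m$, and it does not depend on the delay distribution. Without the delivery guarantee, it equals $1+(C+o(1))\sqrt{1/k+1/m}$ as both groups grow, for an explicit constant $C\approx1.300$. The policies that approach these values use long idle periods. We also show that, under every policy, the arithmetic mean of the $n=k+m$ nodes' expected time-averaged ages is at most $(1+2/n)^2$ times their harmonic mean.

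## I. Introduction

A vehicle or sensor that broadcasts its state often has a few important listeners, such as controllers, and many casual ones. The source would like the important listeners to hold fresher data. Freshness is measured by the age of information, the time elapsed since the newest received update was generated [1].

On a single link, the source can lower the age by idling between updates [2] and by preempting slow transmissions [3], [4]. In multicast, it can stop each update after a fixed number of acknowledgments [5], [6], or adapt its preemptions to the feedback [7]. The aim in these works is to minimize the age.

Zhong, Yates and Soljanin [8] instead compared two groups of receivers. Their source starts a new update as soon as all $k$ priority nodes hold the current one. They found that priority nodes are fresher for shifted exponential delays, but that the two groups have exactly the same age for exponential delays. They suggested that the hazard rate governs the gap. Age gaps have also been studied against an eavesdropper, for policies that do not react to feedback [9], [10]. Coding against acknowledged packets can lock an eavesdropper out [11], but such coding lies outside the model of [8].

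Here we keep the network of [8] and ask how far any policy can widen the gap. We allow any i.i.d. delay with a locally bounded hazard rate and finite variance.

- With guaranteed delivery, Theorem 1 gives the exact supremum of the age ratio. For $k=m=1$ it is $3+2\sqrt2$, even for the exponential links on which the policy of [8] has ratio $1$.
- For unrestricted policies, Theorem 2 constrains all the individual ages at once. In a network of any size, all but eight nodes have an expected time-averaged age within a factor of two of a common value.
- Theorem 3 gives the sharp first-order advantage of unrestricted policies when both groups are large.

These results concern ratios, and the extremal policies have large absolute ages. We know of no earlier bounds on this ratio over feedback-dependent policies.

Theorems 2 and 3 use the special-function method for martingale inequalities due to Burkholder [12]. The function in Theorem 3 is found by smooth fit, as in singular control [13]. It is built from integrals that Shepp used in optimal stopping [14].

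## II. Problem Formulation

Nodes $1,\dots,k$ form the priority group and the other $m\ge1$ nodes form the non-priority group. Let $n=k+m$. Update $j$ is generated at time $G_j$, with $G_1=0$, and needs time $X_{ij}>0$ to reach node $i$. Throughout, the $X_{ij}$ are i.i.d. copies of a variable $X$ with $\mathrm E[X^2]<\infty$ and with a hazard rate $h$ that is bounded on bounded intervals. This includes the shifted exponential family.

The source terminates update $j$ at time $G_j+\tau_j$ and then idles until $G_{j+1}\ge G_j+\tau_j$. Node $i$ receives the update if and only if $X_{ij}\le\tau_j$, and acknowledges it instantly. A *policy* makes these decisions causally, from all acknowledgments and private randomness, with $G_j\to\infty$ almost surely. It *guarantees delivery* if $\tau_j\ge\max_{i\le k}X_{ij}$ for every $j$.

Let $\Delta_i(t)$ be the age at node $i$, with $\Delta_i(0)=0$, and let
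$$a_i=a_i(T)=\mathrm E\int_0^T\Delta_i(t)\,dt .$$
Write $a_P$ and $a_E$ for the averages of $a_i$ over the priority and non-priority groups. The group ages are $\Delta_P=\limsup_T a_P/T$ and $\Delta_E=\limsup_T a_E/T$.

**Definition 1.** The *advantage* $\Gamma_{k,m}$ is the supremum of $\Delta_E/\Delta_P$ over policies with $0<\Delta_P<\infty$. The supremum over those that guarantee delivery is $\Gamma^{\rm g}_{k,m}$.

We will use the function $g(\rho)=(\sqrt{1+\rho}+\sqrt\rho)^2$. For $r>0$,
$$(r-1)^2\le4\rho r\iff 1/g(\rho)\le r\le g(\rho).\tag{1}$$

Our constructions are finite *scripts* of updates $0,\dots,J$. Update $0$ is delivered to all $n$ nodes and is followed by a pause $y_0=1$. Each later update is terminated by a fixed rule, either at the first acknowledgment or at the last priority acknowledgment. Update $j$ is followed by a pause $y_j\ge0$ that depends only on which nodes received updates $1,\dots,j$.

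The *ideal age* of a node starts at $0$, grows at unit rate during pauses only, and returns to $0$ at each delivery. Let $\alpha_i$ be its expected integral over the script. Acknowledgments arrive in uniformly random order, so $\alpha_i$ does not depend on the law of $X$.

**Lemma 1.** *Repeat a script forever with all pauses multiplied by $L$. Then each $a_i(T)/T$ has a finite positive limit $\Delta_i$, and $\Delta_i/\Delta_l\to\alpha_i/\alpha_l$ as $L\to\infty$.*

All lemmas are proved in the Appendix.

## III. Guaranteed Delivery

Fix a horizon $T$ and a policy that guarantees delivery. Let $y_j=\min(G_{j+1},T)-\min(G_j,T)$ for $j\ge1$, and let $y_0=0$. For a non-priority node $i$, let $\xi_{ij}$ indicate the event $X_{ij}>\max_{l\le k}X_{lj}$. The node can miss update $j$ only if $\xi_{ij}=1$. These indicators are independent of the history up to $G_j$. By symmetry of ranks, for $i\ne i'$,
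$$q_1=\mathrm E[\xi_{ij}]=\frac1{k+1},\qquad q_2=\mathrm E[\xi_{ij}\xi_{i'j}]=\frac2{(k+1)(k+2)}.$$

Define $r_{i1}=0$ and $r_{i,j+1}=y_j+\xi_{ij}r_{ij}$. Then $r_{ij}\le T$, and $\Delta_i(G_j)\le r_{ij}$ whenever $G_j<T$. Let $\bar r_j$, $s_j$ and $W_j$ be the averages of $r_{ij}$, $r_{ij}^2$ and $\xi_{ij}r_{ij}$ over the non-priority group. Finally, let
$$\mu_j=\mathrm E\big[\min(X_{1j},(T-G_j)^+)\mid G_j\big],$$
which is nonincreasing in $j$.

The area under $\Delta_i$ in interval $j$ is $y_j^2/2$ plus $\Delta_i(G_j)$ times the time spent there without update $j$. For a priority node, that time equals $\min(X_{ij},(T-G_j)^+)$. For a non-priority node, it is at most this quantity plus $\xi_{ij}y_j$. Hence
$$a_P=\tfrac12\mathrm E\sum_j y_j^2+\mathrm E\sum_j y_{j-1}\mu_j,\tag{2}$$
$$a_E\le\tfrac12\mathrm E\sum_j(y_j^2+2y_jW_j)+\mathrm E\sum_j\bar r_j\mu_j.\tag{3}$$

We compare these expressions term by term. Restrict all sums to $j\le J$, and set
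$$p=\mathrm E\sum y_j^2,\qquad e=\mathrm E\sum(y_j^2+2y_jW_j),\qquad\omega=\mathrm E\sum W_j^2 .$$
The definitions give
$$\begin{aligned}
\mathrm E[\bar r_{j+1}^2]&=\mathrm E[y_j^2+2y_jW_j]+\mathrm E[W_j^2],\\
\mathrm E[s_{j+1}]&=\mathrm E[y_j^2+2y_jW_j]+q_1\mathrm E[s_j],\\
\mathrm E[W_j^2]&=q_2\mathrm E[\bar r_j^2]+\tfrac{q_1-q_2}{m}\mathrm E[s_j].
\end{aligned}\tag{4}$$
Summing the first two lines yields $\mathrm E\sum\bar r_j^2\le e+\omega$ and $(1-q_1)\mathrm E\sum s_j\le e$. The third line then gives
$$\omega\le q_2(e+\omega)+\frac{e}{m(k+2)},$$
which rearranges to
$$\omega\le\rho e,\qquad\rho=\frac{k+2m+1}{km(k+3)}.\tag{5}$$
By the Cauchy–Schwarz inequality, $(e-p)^2\le4p\omega\le4\rho pe$. So (1) gives $e\le g(\rho)p$, and this factor turns out to be exact.

**Theorem 1.** *For all $k,m\ge1$ and every delay law of Section II,*
$$\Gamma^{\rm g}_{k,m}=g\!\left(\frac{k+2m+1}{km(k+3)}\right).$$

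*Proof.* For the upper bound, it remains to compare the last terms of (2) and (3). We have $\bar r_j=y_{j-1}+W_{j-1}$ and
$$\mathrm E[W_{j-1}\mu_j]\le\mathrm E[W_{j-1}\mu_{j-1}]=q_1\mathrm E[\bar r_{j-1}\mu_{j-1}].$$
Summing gives $\mathrm E\sum\bar r_j\mu_j\le(1+1/k)\,\mathrm E\sum y_{j-1}\mu_j$. Since $\rho\ge1/(2k^2)$, we have $g(\rho)\ge1+2\sqrt\rho\ge1+1/k$. Letting $J\to\infty$ proves $a_E\le g(\rho)a_P$ for every $T$.

For the lower bound, put $u=(g(\rho)-1)/2$, so that $u^2=\rho g(\rho)$. Use the script that terminates each update at the last priority acknowledgment and then pauses for $y_j=W_j/u$. The ideal non-priority ages follow the recursion for $r_{ij}$, now started from $r_{i1}=1$. For sums over $1\le j\le J$, this choice gives $e=g(\rho)p$ and $\omega=u^2p=\rho e$. The ratio of the groups' ideal areas is therefore
$$\frac{1+g(\rho)p}{1+p}.$$

We claim that $p\to\infty$ as $J\to\infty$. Otherwise $e$ and $\omega$ also converge, and we may sum (4) over all $j\ge1$. With the new initial condition, this gives $\mathrm E\sum\bar r_j^2=1+e+\omega$ and $(1-q_1)\mathrm E\sum s_j=1+e$. It follows that $\omega=\rho(1+e)$, which contradicts $\omega=\rho e$. The ratio thus tends to $g(\rho)$, and Lemma 1 completes the proof. ∎

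## IV. Unrestricted Policies

We now drop the guarantee. Let $S(t)$ be the time since the latest update was generated, and let $R_i=\Delta_i(t)-S(t)\ge0$ be the *lag* of node $i$. Fix real weights $v_i$ with $b=-\sum_iv_i\ge0$, and define
$$Z=\sum_iv_i\Delta_i(t),\quad x_i=v_iR_i,\quad Q=\sum_ix_i^2,\quad M=\sum_iv_i^2R_i .$$
Note that
$$\sum_ix_i=Z+bS\ge Z.\tag{6}$$
For a function $f$ of the lag vector $R$, let $\partial f$ denote its derivative in the direction $\mathbf 1=(1,\dots,1)$. For example, $\partial Q=2M$. The state changes in three ways.

**(a) Aging.** Between events, $R$ is constant and $Z$ decreases at rate $b$.

**(b) Delivery.** A delivery to node $i$ sets $R_i=0$, so $(Z,Q)$ becomes $(Z-x_i,Q-x_i^2)$. During a transmission, every node without the current update receives it at the same rate $h(S)$. For the other nodes $R_i=0$, and this move changes nothing.

Suppose that, in every state, the $n$ possible changes in a continuous function of $(Z,R)$ have a nonpositive sum. Then deliveries contribute a nonpositive amount to its expected change over $[0,T]$. This follows from the compensation formula, since the rates and states are bounded on $[0,T]$.

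**(c) Generation.** At the end of an interval of length $Y=G_{j+1}-G_j$, the lag vector jumps from its final value $R$ to $R+Y\mathbf 1$. A delivery at the same instant is processed first. Lags do not increase within the interval, so $R_i+y\le\Delta_i(G_j+y)$ for $0\le y\le Y$. Hence, if $\partial f\le\kappa M$ for a constant $\kappa\ge0$, the expected total increase of $f$ at generations in $[0,T]$ is at most $\kappa\sum_iv_i^2a_i$.

Apply these rules to $\frac12(Z_+^2+Q)$, where $Z_+=\max(Z,0)$. This function is nonnegative and starts at $0$. Under aging, its derivative is at most $-bZ$. Since
$$(Z-x)_+^2\le Z_+^2-2xZ_++x^2,$$
its delivery changes sum to at most $-Z_+\sum_ix_i$, which is nonpositive by (6). Generations add at most $\sum_iv_i^2a_i$. Therefore
$$\Big(\sum_iv_i\Big)\Big(\sum_iv_ia_i\Big)+\sum_iv_i^2a_i\ge0.\tag{7}$$
Replacing $v$ by $-v$ leaves (7) unchanged, so it holds for all $v\in\mathbb R^n$. Two choices of $v$ give the following theorem.

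**Theorem 2.** *For every policy, every delay law of Section II and every $T>0$,*
$$n^2\le\Big(\sum_{i=1}^na_i\Big)\Big(\sum_{i=1}^n\frac1{a_i}\Big)\le(n+2)^2.\tag{8}$$
*Moreover, the average areas $a_P$ and $a_E$ of any two disjoint sets of $k$ and $m$ nodes, in a network of any size, satisfy*
$$(a_E-a_P)^2\le4\,\frac{k+m+1}{km}\,a_Pa_E.\tag{9}$$

*Proof.* Let $d^2$ be the product in (8), with $d>0$. The Cauchy–Schwarz inequality gives $d\ge n$. Put $a_*=(\sum a_i/\sum a_i^{-1})^{1/2}$ and $v_i=a_*/a_i-1$. Then
$$\sum v_i=d-n,\qquad\sum v_ia_i=-a_*(d-n),\qquad\sum v_i^2a_i=2a_*(d-n).$$
So (7) gives $d-n\le2$.

For (9), take $v_i=s/k$ on the first set, $v_i=1/m$ on the second, and $v_i=0$ elsewhere. The left side of (7) is a nonnegative quadratic in $s$. Its discriminant gives $(a_P+a_E)^2\le4(1+1/k)(1+1/m)a_Pa_E$, which is (9). ∎

The proof shows that $\sum_i(a_i/a_*+a_*/a_i-2)\le4$. A node with $a_i\notin(a_*/2,2a_*)$ contributes at least $1/2$ to this sum, so there are at most eight such nodes.

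The upper bound in (8) cannot be lowered below $(n+1)^2-1$. Indeed, for $k=1$, the construction in Theorem 1 makes the product approach $n^2+4m\rho=n^2+2n$.

## V. Large Groups

Let $\sigma=\sqrt{1/k+1/m}$. Inequality (9) gives $\Gamma_{k,m}\le1+2\sigma+O(\sigma^2)$. To find the true coefficient of $\sigma$, we replace $\frac12(Z_+^2+Q)$ by a function adapted to many small jumps. From here on, $K$ and all constants in $O(\cdot)$ are absolute.

Define
$$I_j(z)=\int_0^\infty t^je^{zt-t^2/2}\,dt .$$
Let $\theta$ solve $I_2(\theta)=\theta I_3(\theta)$, and put $\beta=\sqrt{1-2\theta^2}$. Numerically, $\theta\approx0.5373$ and $\beta\approx0.650$. Set
$$\psi(z)=\begin{cases}I_1(z)/I_3(\theta),&z\le\theta,\\ (z^2+\beta^2)/2,&z\ge\theta,\end{cases}\qquad\Psi(Z,Q)=Q\,\psi\big(Z/\sqrt Q\big),$$
with $\Psi(Z,0)=Z_+^2/2$. Subscripts $Z$ and $Q$ denote partial derivatives.

**Lemma 2.** *The root $\theta$ is unique and lies in $(0,1/\sqrt2)$. The function $\Psi$ is continuous and nonnegative. For $Q>0$:*

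1. *$\Psi_Z\ge Z_+$, $\ \Psi_Q\le\beta^2/2$ and $0\le\Psi_{ZZ}\le1$.*
2. *$\frac12Q\Psi_{ZZ}-Z\Psi_Z-Q\Psi_Q\le0$, with equality when $Z\le\theta\sqrt Q$.*
3. *If $x^2\le Q$ and $|x'|\le2|x|$, then*
$$\Psi(Z-x',Q-x^2)=\Psi-x'\Psi_Z+\tfrac12x'^2\Psi_{ZZ}-x^2\Psi_Q+O\big(|x|^3/\sqrt Q\big).$$

Let $w_i=-1/(k\sigma)$ on the priority group and $w_i=1/(m\sigma)$ on the other group. Choose the weights
$$v_i=\sqrt{1-\beta^2/n}\;w_i-\beta/n .$$
Then $\sum v_i=-\beta$, $\sum v_i^2=1$ and $\eta:=\max_i|v_i|\le2\sigma$. Both $\frac1n\sum a_i$ and $\sum v_i^2a_i$ are convex combinations of $a_P$ and $a_E$. Since (9) gives $a_E/a_P=1+O(\sigma)$, we obtain
$$\frac{\sum v_ia_i}{\sum v_i^2a_i}=\frac{a_E/a_P-1}{\sigma}-\beta+O(\sigma).\tag{10}$$

Let $N=(\sum x_i^4)^{1/2}$. By Cauchy–Schwarz, $\sum|x_i|^3/\sqrt Q\le N$, so $N$ controls the errors in Lemma 2. A policy might favor states in which a few lags dominate and $N$ is large. The next lemma limits this. Write
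$$\mathcal Lf(R)=\sum_i\big[f(R^{(i)})-f(R)\big],$$
where $R^{(i)}$ is $R$ with coordinate $i$ set to $0$.

**Lemma 3.** *The function $\Xi=2N+4\eta(2Q-M\sqrt Q)$ satisfies $\Xi\ge0$, $\ \mathcal L\Xi\le-N$ and $\partial\Xi\le16\eta M$.*

For the matching construction, let $R$ be the vector of ideal ages, with $Z=\sum v_iR_i$. The *threshold script* terminates each update at its first acknowledgment. It then pauses for the shortest time, possibly zero, after which $Z\le\theta\sqrt Q$. This time is finite because $Z$ decreases at rate $\beta$.

**Lemma 4.** *If $\eta\le\beta^2/4$, then for some length $J$ the threshold script satisfies*
$$\sum v_i\alpha_i=\big(\beta+O(\sqrt\eta)\big)\sum v_i^2\alpha_i .$$

These lemmas determine the advantage to first order.

**Theorem 3.** *Uniformly over $k,m\ge1$ and the delay laws of Section II,*
$$\Gamma_{k,m}=1+2\sqrt{1-2\theta^2}\;\sigma+O(\sigma^{3/2}),\qquad\sigma=\sqrt{\frac1k+\frac1m}.$$

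*Proof.* By (6) and Lemma 2, the $n$ delivery changes of $\Psi(Z,Q)$ sum to at most
$$-\Psi_Z\sum_ix_i+\tfrac12Q\Psi_{ZZ}-Q\Psi_Q+KN\le KN .$$
If $Q=0$, they all vanish. By Lemma 3, the delivery changes of $\Psi+K\Xi$ therefore have a nonpositive sum.

This function is nonnegative, starts at $0$, and has derivative at most $-\beta Z$ under aging. At a generation, $\Psi$ increases by at most $\beta^2/2$ times the increase of $Q$. Applying rule (c) to $Q$ and $\Xi$, we get
$$0\le-\beta\sum v_ia_i+(\beta^2+16K\eta)\sum v_i^2a_i .$$
By (10), $a_E/a_P\le1+2\beta\sigma+O(\sigma^2)$ for every policy and every $T$.

For the lower bound we may assume that $\sigma$ is small, since otherwise the error term covers the claim. By Lemma 1, relation (10) also holds for ideal areas. Lemma 4 then gives a script with area ratio $1+2\beta\sigma+O(\sigma^{3/2})$, and Lemma 1 turns it into policies approaching that ratio. ∎

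The policy of [8] ignores acknowledgments from non-priority nodes. Let $\Gamma^{\rm g}_k$ and $\Gamma_k$ be the advantages, with and without the guarantee, among policies that share this restriction.

**Corollary 1.** *For every delay law of Section II,*
$$\Gamma^{\rm g}_k=g\!\left(\frac2{k(k+3)}\right)=1+\frac{2\sqrt2}{k}+O(k^{-2}),\qquad\Gamma_k=1+\frac{2\beta}{\sqrt k}+O(k^{-3/4}).$$

The Appendix derives this by letting $m\to\infty$.

## VI. Evaluation

The table evaluates the closed forms. The first three columns of values are exact advantages under guaranteed delivery. The last is the upper bound (9) for unrestricted policies.

| $k$ | $\Gamma^{\rm g}_{k,1}$ | $\Gamma^{\rm g}_{k,k}$ | $\Gamma^{\rm g}_k$ | Bound on $\Gamma_{k,k}$ |
|---|---|---|---|---|
| 1 | 5.828 | 5.828 | 3.732 | 13.928 |
| 5 | 2.380 | 1.748 | 1.558 | 3.472 |
| 20 | 1.558 | 1.177 | 1.141 | 1.877 |
| 100 | 1.221 | 1.035 | 1.028 | 1.327 |

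For small groups, adaptive idling creates a large gap. For two groups of 100 nodes, no policy with guaranteed delivery makes the non-priority group more than 3.5% staler.

For equal groups and large $k$, the advantage exceeds $1$ by about $3.46/k$ with the guarantee and by about $1.84/\sqrt k$ without it. Requiring delivery of every update thus shrinks the attainable relative gap by a factor of order $\sqrt k$.

## VII. Conclusion

We determined how much fresher one multicast group can be made than another by terminating updates and idling. The answer is exact under guaranteed delivery, and sharp to first order for large groups without it. The delay law affects the gap under the particular policy of [8]. Within our class of laws, it affects neither of these two answers.

It remains open whether $n(n+2)$ is the sharp upper bound in (8). It would also be useful to know how much of the advantage survives when the absolute priority age is capped.

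## Appendix

*Proof of Lemma 1.* Call one run of the script a cycle, and let $\Theta$ be its total transmission time. Then $\Theta\le\sum_{j=0}^J\max_iX_{ij}$, so $\mathrm E[\Theta^2]$ is finite and does not depend on $L$. The script has finitely many outcomes, so its total unscaled pause is bounded. In this proof, constants may depend on the script and on the law of $X$.

Every cycle begins with an update delivered to all nodes. An age therefore never exceeds the combined length of the current and previous cycles. Hence the expected area accumulated during transmissions is $O(L)$ per cycle. During pauses, the true age differs from $L$ times the ideal age by at most $\Theta$. So the expected area per cycle is $L^2\alpha_i+O(L)$.

The cycles are i.i.d. and their lengths have finite variance. Each cycle's area depends only on that cycle and its predecessor. By the renewal-reward theorem, $a_i(T)/T$ converges to the mean area divided by the mean cycle length. The denominator is common to all nodes and $\alpha_i\ge1/2$, which proves the claim. ∎

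*Proof of Lemma 2.* We have $I_j'=I_{j+1}$, and integration by parts gives
$$I_3=2I_1+zI_2.\tag{11}$$
By Cauchy–Schwarz, $I_3/I_2$ is increasing. Thus $zI_3/I_2$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. So $\theta$ exists, is unique and is positive, and $I_2-zI_3\ge0$ for all $z\le\theta$.

At $\theta$, the first branch of $\psi$ has first derivative $\theta$ and second derivative $1$. By (11), its value is $(1-\theta^2)/2$. These agree with the second branch, so $\psi$ is $C^2$. Since $I_3$ is positive and increasing, $0<\psi''\le1$. Hence $\psi'(z)-z$ is nonincreasing and vanishes on $[\theta,\infty)$. Together with $\psi'>0$, this gives $\psi'\ge z_+$.

Put $z=Z/\sqrt Q$. Then
$$\Psi_Z=\sqrt Q\,\psi'(z),\qquad\Psi_{ZZ}=\psi''(z),\qquad\Psi_Q=\chi(z):=\psi(z)-z\psi'(z)/2.$$
On $(-\infty,\theta]$ we have $\chi'=(I_2-zI_3)/(2I_3(\theta))\ge0$. On $[\theta,\infty)$, $\chi$ equals $(1-2\theta^2)/2$. This proves part 1. It also gives $1-2\theta^2\ge2\chi(0)>0$. Continuity at $Q=0$ holds because $\psi(z)-z_+^2/2$ is bounded.

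The expression in part 2 equals $\frac Q2(\psi''-z\psi'-2\psi)$. By (11) it is $0$ for $z\le\theta$. For $z\ge\theta$ it equals $Q(\theta^2-z^2)$.

For part 3, scale so that $Q=1$. Since $\psi''$ is Lipschitz, the second-order expansion of $\Psi(Z-x',1)$ has error $O(|x|^3)$. Next,
$$\Psi(Z-x',1)-\Psi(Z-x',1-x^2)=\int_{1-x^2}^1\chi\big((Z-x')/\sqrt u\big)\,du .$$
For $z<0$ we have $I_j(z)\le j!/|z|^{j+1}$, so $\chi'(z)$ and $z\chi'(z)$ are bounded on $\mathbb R$. The integrand is therefore $\chi(Z)+O(|x|+|\ln u|)$. Finally, $\int_{1-x^2}^1|\ln u|\,du\le x^4\le|x|^3$. ∎

*Proof of Lemma 3.* Since $\sum v_i^2=1$, we have $M\le\sqrt Q$, and so $\Xi\ge0$. For the other claims it suffices to consider $Q>0$.

We have $\mathcal LQ=-Q$, and concavity of the square root gives $\mathcal LN\le-N/2$. Setting $R_i$ to zero lowers $M\sqrt Q$ by at most $Mx_i^2/\sqrt Q+\sqrt Q\,v_i^2R_i$. Summing over $i$ gives
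$$\mathcal L(M\sqrt Q)\ge-2M\sqrt Q\ge-2Q.$$
Hence $\mathcal L\Xi\le-N$.

For the last claim,
$$\partial N=\frac2N\sum|v_i||x_i|^3\le2\eta\sqrt Q,\qquad\partial Q=2M,\qquad\partial(M\sqrt Q)\ge\sqrt Q .$$
Thus $\partial\Xi\le4\eta\sqrt Q+4\eta(4M-\sqrt Q)=16\eta M$. ∎

*Proof of Lemma 4.* The script makes the inequalities in the proof of Theorem 3 nearly tight. The main task is to choose $J$ so that the initial and final values of $\Psi$ are negligible.

A subscript $j$ refers to the state just after pause $j$. Every such state has $Z\le\theta\sqrt Q$, including the initial state $(Z,Q,M)=(-\beta,1,1)$. Let $B_j$ be the expected integral of $M$ over pauses $0,\dots,j$.

Each update after update $0$ resets one uniformly chosen coordinate, and so changes a function $f$ by $\mathcal Lf/n$ in conditional mean. Applying this to $Q$ and $\Xi$, starting from the zero state before pause $0$, gives
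$$\frac1n\sum_{l<j}\mathrm E[Q_l]\le2B_j,\qquad\frac1n\sum_{l<j}\mathrm E[N_l]\le16\eta B_j.\tag{12}$$

For $\delta\in\{0,\pm\sqrt\eta\}$, let $\Psi^\delta=\Psi(Z-\delta M,Q)$. Resetting node $i$ lowers the first argument by $x_i'=x_i(1-\delta v_i)$. These numbers satisfy $\sum x_i'=Z-\delta M$ and $\sum x_i'^2=Q+O(\eta Q)$. By Lemma 2, in every state with $Z\le\theta\sqrt Q$,
$$\mathcal L\Psi^\delta\le K(N+\eta Q),\qquad|\mathcal L\Psi^0|\le K(N+\eta Q).\tag{13}$$
Throughout pauses $1,2,\dots$ of positive length we have $Z\ge\theta\sqrt Q$. Since $\beta+\delta>0$, during these pauses
$$\partial\Psi^0=-\beta Z+\beta^2M,\qquad\partial\Psi^\delta\le-(\beta+\delta)(Z-\delta M)+\beta^2M.\tag{14}$$

For $\delta=\pm\sqrt\eta$, define $U^\delta=(\beta+\delta)\Psi^0-\beta\Psi^\delta$. By (14), $\partial U^\delta\ge-\beta\eta M$ during these pauses. Combining this with (12) and (13), and enlarging $K$, gives
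$$\mathrm E[U^\delta_j]\ge U^\delta_0-K\eta B_j.\tag{15}$$

By the mean value theorem, $U^\delta/\delta=\Psi^0+\beta M\,\Psi_Z(Z^*,Q)$ for some $Z^*$ between $Z$ and $Z-\delta M$. When $Z\le\theta\sqrt Q$, we have $Z^*\le2\sqrt Q$, and therefore
$$\Psi^0\le U^\delta/\delta\le3Q.$$
Dividing (15) by each of the two values of $\delta$ now gives
$$3\,\mathrm E[Q_j]\ge\psi(-\beta)-K\sqrt\eta\,B_j,\qquad\mathrm E[\Psi^0_j]\le3+K\sqrt\eta\,B_j.\tag{16}$$

Suppose that $K\sqrt\eta\,B_j\le\psi(-\beta)/2$ for all $j$. Then $\mathrm E[Q_j]\ge\psi(-\beta)/6>0$ for all $j$, and (12) forces $B_j\to\infty$, a contradiction. So there is a $J$ with $1=O(\sqrt\eta\,B_J)$. By (16), both $\Psi_0^0$ and $\mathrm E[\Psi^0_J]$ are then $O(\sqrt\eta\,B_J)$.

Finally, (12)–(14) give
$$\mathrm E[\Psi^0_J]-\Psi^0_0=-\beta\sum v_i\alpha_i+\beta^2\sum v_i^2\alpha_i+O(1+\eta B_J),$$
where the $O(1)$ term accounts for pause $0$. Since $B_J=\sum v_i^2\alpha_i$, the lemma follows. ∎

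*Proof of Corollary 1.* A policy that ignores the non-priority nodes has the same age ratio for every $m$. Hence $\Gamma_k\le\Gamma_{k,m}$ for all $m$.

Conversely, the source can simulate $m$ virtual non-priority nodes with private randomness, and run any policy designed for group sizes $(k,m)$. Apply (9) to the $m$ virtual nodes and $m$ ignored nodes. Their average areas differ by a factor of at most $g((2m+1)/m^2)$. Therefore
$$\frac{\Gamma_{k,m}}{g\big((2m+1)/m^2\big)}\le\Gamma_k\le\Gamma_{k,m}.$$
The simulation preserves the delivery guarantee, so the same bounds hold for $\Gamma^{\rm g}$. Letting $m\to\infty$ in Theorems 1 and 3 completes the proof. ∎
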